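# The Limits of Successive Interference Cancellation for Random Access with a Common Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random access channel (RAC) in which a fixed number $k\ge2$ of active users share one codebook of power $P$, and the additive noise is i.i.d. with an unknown distribution of second moment at most one. The receiver knows $k$ and uses successive interference cancellation (SIC): it repeatedly subtracts the codeword nearest to the residual in Euclidean distance. Wang, Bai, Wu, and Zhou found that the rate guaranteed for SIC with spherical codebooks lies below that of joint nearest neighbor (JNN) decoding. We bound the first-order rate of SIC over *all* codebooks, when all messages must be decoded with probability at least $1-\varepsilon$. First, for $\varepsilon\in(0,1)$, let $L$ be the least number of slots among which $k$ uniform choices are distinct with probability at least $1-\varepsilon$. No codebook beats slotted ALOHA with $L$ slots by more than $\log(27L)$ nats, so the optimal pre-log is exactly $1/L$. Second, for vanishing error probability and at every power, the optimal rate is strictly below the JNN rate, below $\log\frac{k}{k-1}$, and at most twice the spherical-codebook guarantee. Third, for two users, as $P\to\infty$ and $\varepsilon\to0$, the optimal advantage over slotted ALOHA tends to exactly one bit. In particular, the factor two is attained in the high-power limit. All converse bounds already hold for Gaussian noise.

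## I. Introduction

In unsourced random access [2], every user encodes with the same codebook, and the receiver recovers the messages without identifying their senders. Yavas, Kostina, and Effros [3] gave finite blocklength achievability bounds for a rateless version of this problem with Gaussian noise. Wang, Bai, Wu, and Zhou [1] treated non-Gaussian noise, following the mismatched coding approach of Lapidoth [4] and of Scarlett, Tan, and Durisi [5]. They compared two receivers. JNN decoding searches over all $k$-tuples of codewords, whereas SIC needs only $k$ searches over single codewords. With spherical-type codebooks, the guaranteed first-order rates per user are [1, Theorems 4 and 5]

$$R_{\rm JNN}=\frac1k\mathrm C(kP),\qquad R_{\rm TIN}=\mathrm C\Big(\frac{P}{1+(k-1)P}\Big),\tag{1}$$

where $\mathrm C(s)=\frac12\log(1+s)$ and TIN stands for treating interference as noise. Since $R_{\rm TIN}<R_{\rm JNN}$, they concluded that SIC loses already in the first-order term. With distinct codebooks, SIC and time sharing incur no such loss.

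This conclusion compares two achievability bounds for one ensemble. It leaves open whether the loss belongs to SIC or to the spherical codebook. A common codebook has many ways to break the symmetry between users. The message can select a slot, as in ALOHA [6], or a power level [7], and the code can be shaped so that interference does less harm than noise.

The converse bounds that we know of do not decide the question. The bounds for unsourced access surveyed in [8] hold for every decoder, so they cannot separate SIC from JNN decoding. The results in [4], [5], and the negative result on successive decoding by Chen, Chen, and Guo [9], concern Gaussian or spherical random codes. In this paper we keep the SIC decoder of [1] and optimize over all codebooks.

### A. Main Contributions

Throughout, $k$ is fixed, the blocklength tends to infinity, and the error criterion is joint. We first determine the optimal rate at a fixed error probability $\varepsilon$, up to a constant that does not depend on the power (Theorem 1). Slotted ALOHA has the optimal pre-log. For small $\varepsilon$ this pre-log is about $2\varepsilon/(k(k-1))$, against $1/k$ for JNN decoding.

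For vanishing error probability, we show that the first-order loss identified in [1] occurs for every codebook and at every power (Theorem 3). The rate stays bounded as $P\to\infty$, and it never exceeds $2R_{\rm TIN}$.

For two users, we find the constant term in the limit of high power and small error probability (Theorem 4). With vanishing error, the optimal rate tends to one bit per user, which is twice the limit of $R_{\rm TIN}$.

The proofs use the following earlier ideas.

- The decision regions of SIC are convex, so a good code also tolerates synthetic interference that never occurs on the channel. Replacing the true channel by an auxiliary one is an established route to mismatch converses [10].
- Our geometric-weight superpositions extend the volume argument of Danzer and Grünbaum [11] for sets without obtuse angles.
- The one-bit code concatenates the acute sets of Gerencsér and Harangi [12] with a random outer code. This concatenation is due to Harangi [13] and to Kupavskii and Zakharov [14]. In [14] every triple must be acute, which halves the exponent. We need only typical pairs of messages and keep the full exponent.
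- A stabilization of convex hull volumes related to our Lemma 6 appears in [14, Lemma 1].

### B. Organization for the Rest of the Paper

Section II formulates the problem, and Section III states and discusses the results. Sections IV, V, and VI prove Theorems 1, 3, and 4, respectively. Section VII concludes with open questions.

## II. Problem Formulation

### Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{vol}$, $\mathrm{conv}$, and $\mathrm{dist}$ for volume, convex hull, and Euclidean distance. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$, and $\mathrm{mmse}(X|\Theta)=\mathsf E\|X-\mathsf E[X|\Theta]\|^2$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with all other parameters fixed.

### A. System Model and Code Definition

Fix $k\ge2$ and $P>0$. The messages $W_1,\dots,W_k$ are independent and uniform on $[M]$. User $i$ sends $X_i=x(W_i)\in\mathbb R^n$, and the receiver observes

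$$Y=X_1+\dots+X_k+Z .$$

The noise $Z$ is independent of the inputs, and its coordinates are i.i.d. with second moment at most one.

**Definition 1.** An $(n,M,P)$-SIC code consists of codewords $x(1),\dots,x(M)$ with $\|x(w)\|^2\le nP$, and of the decoder

$$\hat W_r=\Phi\Big(Y-\sum_{i<r}x(\hat W_i)\Big),\qquad r\in[k],$$

where $\Phi(y)$ is the smallest $w$ that minimizes $\|y-x(w)\|$.

This is the decoder of [1, Definition 6] with the correct number of users. Each decision region $\mathcal D_w=\Phi^{-1}(w)$ is convex. It is contained in $x(w)+\mathcal V_w$, where

$$\mathcal V_w=\Big\{v:\ \langle x(w')-x(w),v\rangle\le\tfrac12\|x(w')-x(w)\|^2\ \text{ for all }w'\Big\}.\tag{2}$$

### B. Performance Metrics

Decoding *succeeds* if $(\hat W_1,\dots,\hat W_k)$ is a rearrangement of $(W_1,\dots,W_k)$. Let $\mathrm P_{\rm e}$ be the probability of failure. As in [1], the codebook may be random, in which case $\mathrm P_{\rm e}$ is the ensemble average.

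**Definition 2.** For $\varepsilon\in[0,1)$, a rate $R$ is achievable if there is a sequence of $(n,M,P)$-SIC codes with $\liminf\frac1n\log M\ge R$ such that $\limsup\mathrm P_{\rm e}\le\varepsilon$ for each admissible noise distribution. The supremum of achievable rates is $R^*(k,P,\varepsilon)$.

In every converse proof we take $Z\sim\mathcal N(0,I_n)$. By averaging, we may then assume that the codebook is deterministic.

## III. Main Results and Discussions

### A. Preliminaries

The probability that $k$ users choose distinct slots out of $\ell$ is

$$\pi_k(\ell)=\prod_{i=0}^{k-1}\Big(1-\frac i\ell\Big).$$

For $\varepsilon\in(0,1)$, define

$$L=L(k,\varepsilon)=\min\{\ell\ge1:\ \pi_k(\ell)\ge1-\varepsilon\}.$$

Then $L\ge k$ and $L(2,\varepsilon)=\lceil1/\varepsilon\rceil$. As $\varepsilon\to0$, we have $L\sim k(k-1)/(2\varepsilon)$.

### B. Fixed Error Probability

**Theorem 1.** For all $k\ge2$, $P>0$, and $\varepsilon\in(0,1)$,

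$$\frac1L\mathrm C(LP)\le R^*(k,P,\varepsilon)\le\frac1L\mathrm C(LP)+\log(27L).$$

**Corollary 2.** For fixed $k$ and $\varepsilon\in(0,1)$,

$$\lim_{P\to\infty}\frac{R^*(k,P,\varepsilon)}{\mathrm C(P)}=\frac1{L(k,\varepsilon)}.$$

This equals the JNN pre-log $1/k$ if and only if $\varepsilon\ge1-k!/k^k$.

The lower bound is the rate of slotted ALOHA with $L$ slots. No combination of slots, power levels, spreading, or algebraic structure improves its pre-log under SIC. For $k=3$ and $\varepsilon=0.1$, the values in the numerical example of [1], the optimal pre-log is $1/30$, against $1/3$ for JNN decoding. Because of the additive constant, the upper bound is informative only at high power.

### C. Vanishing Error Probability

**Theorem 3.** Let $\kappa_k=(k-1)^2/(2k-1)$. For all $k\ge2$ and $P>0$, we have $R^*(k,P,0)\ge R_{\rm TIN}$, and

$$\lim_{\varepsilon\downarrow0}R^*(k,P,\varepsilon)\le \mathrm C\Big(\frac{P}{1+\kappa_kP}\Big),\tag{3}$$

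$$\lim_{\varepsilon\downarrow0}R^*(k,P,\varepsilon)\le R_{\rm JNN}-\frac1{36}\Big(\frac{P}{1+kP}\Big)^3.\tag{4}$$

The right side of (3) is smaller than both $\log\frac k{k-1}$ and $2R_{\rm TIN}$.

Since $R^*$ is nondecreasing in $\varepsilon$, both bounds apply to $R^*(k,P,0)$. Bound (4) makes the comparison in [1] valid for all codebooks at every power. Bound (3) shows that the sum rate is below $k\log\frac k{k-1}$, which is at most two bits and tends to one nat as $k$ grows.

The proofs of (3) and (4) use only that the decoder outputs $k$ messages and that one of them is $\Phi(Y)$. The bounds therefore survive if the other $k-1$ messages are decoded jointly.

### D. Two Users

**Theorem 4.** For all $P>0$ and $\varepsilon\in(0,1)$, with $L=\lceil1/\varepsilon\rceil$,

$$R^*(2,P,\varepsilon)\le\frac1L\log(1+\sqrt P)+\log2.\tag{5}$$

Moreover, as $P\to\infty$ and $\varepsilon\downarrow0$ at any relative speed,

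$$R^*(2,P,\varepsilon)-\frac{\log P}{2L}\longrightarrow\log2,\tag{6}$$

and $\lim_{P\to\infty}R^*(2,P,0)=\log2$.

In this limit, $\frac1L\mathrm C(LP)-\frac{\log P}{2L}\to0$, so the best codebook gains exactly one bit over slotted ALOHA. For $k=2$, $R_{\rm TIN}$ tends to half a bit, so the factor two in Theorem 3 cannot be lowered. The code that attains it needs a very large power, and we do not propose it as a practical design.

### E. Comparison of JNN and SIC Decoding

Theorems 1 and 3 show that SIC with a common codebook has no strong converse at high power. For each fixed $\varepsilon>0$, the optimal rate is unbounded in $P$, whereas for vanishing error it is bounded. Thus the error probability enters the first-order term.

All upper bounds also apply to the rateless codes of [1], with $n$ equal to the decoding time $n_k$ for $k$ users. Indeed, a rateless code that stops at $n_k$ and decodes correctly also succeeds as a code of Definition 1 on its length-$n_k$ prefixes. Our new achievability results assume that $k$ is known.

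## IV. Proof for Fixed Error Probability (Theorem 1)

### A. Lemmas

In this subsection the noise is Gaussian. Call a message $w$ *$\delta$-good* if $\Pr\{\text{success}\mid W_1=w\}\ge\delta$. The first lemma says that an accurate estimate of a good codeword nearly determines the message.

**Lemma 5.** Let $W$ take values in the $\delta$-good messages, and let $\Theta$ be any side information. For every estimate $\hat X=\hat X(\Theta)$ with $\|\hat X\|^2\le nP$,

$$H(W|\Theta)\le\tfrac12\mathsf E\|x(W)-\hat X\|^2+\sqrt{8nP/\delta}+\log(2k/\delta).$$

*Proof.* Let $\psi_w(y)$ be the probability that the decoder outputs $w$ at some stage when applied to $y+X_2+\dots+X_k$. Then $\sum_w\psi_w(y)\le k$, and $\mathsf E\psi_w(x(w)+Z)\ge\delta$ for good $w$.

Fix $c\in\mathbb R^n$ and put $d_w=\|x(w)-c\|$. Under $\mathcal N(x(w),I_n)$, the log-likelihood ratio with respect to $\mathcal N(c,I_n)$ has mean $d_w^2/2$ and variance $d_w^2$. It exceeds $\ell_w=d_w^2/2+d_w\sqrt{2/\delta}$ with probability at most $\delta/2$. Hence $\mathsf E\psi_w(c+Z)\ge\frac\delta2e^{-\ell_w}$ for good $w$. Summing over $w$ gives

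$$\sum_{w\text{ good}}e^{-\ell_w}\le 2k/\delta .$$

Apply Gibbs' inequality conditionally on $\Theta$, with $c=\hat X$ and $d_w\le2\sqrt{nP}$. ∎

The second lemma replaces each part of a codebook by a continuous surrogate of large entropy.

**Lemma 6.** For $P>0$ and $\delta,\eta\in(0,1)$, there is an integer $J$, independent of $n$ and $M$, with the following property. The messages of any $(n,M,P)$-SIC code can be partitioned into a set $\mathcal S_0$ with $|\mathcal S_0|\le\delta M$ and at most $J$ nonempty sets $\mathcal S_b$, $b\ge1$. To each such $\mathcal S_b$ there corresponds a random vector $U$ such that:

(a) $\mathsf E\,\mathrm{dist}(U,\mathrm{conv}\,x(\mathcal A))^2\le\eta n$ for every $\mathcal A\subseteq\mathcal S_b$ with $|\mathcal A|\ge\delta|\mathcal S_b|$;

(b) $I(X;X-\gamma U)\le n\log(4/\gamma)+\eta n$ for every $\gamma\in(0,1]$ and every $X$ that takes values in $x(\mathcal S_b)$ and is independent of $U$.

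*Proof.* Put $\rho=\sqrt\eta/2$, $r=\sqrt P+\rho$, $\tau=2\eta/r^2$, and $\zeta=\tau\rho^2/4$. For a nonempty set of messages $\mathcal A$, let $\mathcal K(\mathcal A)$ be the closed $\rho\sqrt n$-neighborhood of $\mathrm{conv}\,x(\mathcal A)$, and define

$$\phi(\mathcal A)=\frac1n\log\int_{\mathcal K(\mathcal A)}e^{-\tau\|v\|^2/2}\,\mathrm dv .$$

The body $\mathcal K(\mathcal A)$ contains a ball of radius $\rho\sqrt n$ and lies in the centered ball of radius $r\sqrt n$. On the latter ball the integrand is between $e^{-\eta n}$ and $1$. So $\phi$ ranges over an interval of length $\Lambda=\log(r/\rho)+\eta$.

Call $\mathcal S$ *stable* if $\phi(\mathcal A)\ge\phi(\mathcal S)-\zeta$ for all $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\ge\delta|\mathcal S|$. One can pass to a violating subset at most $\Lambda/\zeta$ times. Hence every nonempty set has a stable subset of relative size at least $\delta^{\Lambda/\zeta}$. Remove stable subsets until at most $\delta M$ messages remain. This takes at most $J=\lceil\delta^{-1-\Lambda/\zeta}\rceil$ rounds.

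For a stable set $\mathcal S_b$, let $U$ have density $p(v)\propto e^{-\tau\|v\|^2/2}$ on $\mathcal K=\mathcal K(\mathcal S_b)$. Since $\mathcal K$ is convex,

$$p\Big(\frac{u+v}2\Big)\ge\sqrt{p(u)p(v)}\,e^{\tau\|u-v\|^2/8}.$$

Let $\mathcal B\subseteq\mathcal K$ be closed. As in Maurey [15], apply the Prékopa–Leindler inequality to the functions $p\,1_{\mathcal B}$, $p\,e^{\tau\,\mathrm{dist}(\cdot,\mathcal B)^2/4}$, and $p$. This gives

$$\Pr\{U\in\mathcal B\}\,\mathsf E\,e^{\tau\,\mathrm{dist}(U,\mathcal B)^2/4}\le1 .$$

For $\mathcal B=\mathcal K(\mathcal A)$, stability gives $\Pr\{U\in\mathcal B\}\ge e^{-\zeta n}$. By Jensen's inequality, $\mathsf E\,\mathrm{dist}(U,\mathcal B)^2\le4\zeta n/\tau=\rho^2n$. The triangle inequality then proves (a), since $4\rho^2=\eta$.

For (b), note that $p\le e^{\eta n}/\mathrm{vol}\,\mathcal K$, so $h(U)\ge\log\mathrm{vol}\,\mathcal K-\eta n$. The vector $X-\gamma U$ lies in $\mathcal K-\gamma\mathcal K$, which is contained in a translate of $\mathcal K-\mathcal K$. The Rogers–Shephard inequality [16] gives $\mathrm{vol}(\mathcal K-\mathcal K)\le4^n\,\mathrm{vol}\,\mathcal K$. Now use $I(X;X-\gamma U)=h(X-\gamma U)-h(U)-n\log\gamma$. ∎

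The third lemma is the weighted form of Zykov's theorem [17].

**Lemma 7.** Consider a finite graph with no loop and no clique of size $L$. Give its vertices nonnegative weights $p_t$ of total at most one. The sum of $p_{t_1}\cdots p_{t_k}$ over all pairwise adjacent $k$-tuples is at most $\pi_k(L-1)$.

*Proof.* The sum is affine under a transfer of weight between two nonadjacent vertices. One of them can therefore be emptied without decreasing the sum. Repeating this, we reach weights supported on a clique, which has at most $L-1$ vertices. Maclaurin's inequality gives the bound. ∎

### B. Achievability

Split the block into $L$ slots of length $\lfloor n/L\rfloor$, and assign the messages evenly to the slots. Draw each codeword independently and uniformly from the sphere of radius $\sqrt{nP}$ in its slot. All norms are equal, so $\Phi$ maximizes correlation. Condition on the users choosing distinct slots, an event of probability $\pi_k(L)\ge1-\varepsilon$.

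Consider the residual after any subset of the sent codewords has been cancelled. With probability tending to one, its correlation is $nP+o(n)$ with each remaining sent codeword and $o(n)$ with each cancelled one. By the law of large numbers, its energy in each slot is at most $nP+n/L+o(n)$.

For fixed $\rho\in(0,1)$, the cap with normalized correlation at least $\rho$ occupies a fraction $(1-\rho^2)^{s/2}e^{o(s)}$ of a sphere in $\mathbb R^s$ [18]. Suppose that

$$\rho^2<\frac{LP}{1+LP},\qquad R<-\frac1{2L}\log(1-\rho^2).$$

Take a union bound over the unsent codewords and the $2^k$ residuals. With probability tending to one, all these correlations are at most $\rho\sqrt{nP}\sqrt{nP+n/L+o(n)}$, which is less than $nP$ by a constant factor. Hence every rate below $\frac1L\mathrm C(LP)$ is achievable.

### C. Converse

Let $R$ be achievable. Since $\pi_k(L-1)<1-\varepsilon$, there is $\delta>0$ such that, for large $n$,

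$$\Pr\{\text{success}\}\ge\pi_k(L-1)+4k^2\delta .\tag{7}$$

Fix $\eta\in(0,1)$.

*Step 1: reduce to finitely many offsets.* Suppose that decoding succeeds and that user $i$ is decoded before user $j$. Then, for some $\mathcal I\subseteq[k]\setminus\{i,j\}$,

$$X_j+\sum_{l\in\mathcal I}X_l+Z\in\mathcal V_{W_i}.\tag{8}$$

Let $\nu$ be the uniform mixture, over $t\in\{0,\dots,k-2\}$, of the laws of $X_1+\dots+X_t+Z$. Put $p(w,w')=\nu\{v:x(w')+v\in\mathcal V_w\}$. Given $(W_i,W_j)=(w,w')$, event (8) has probability at most $kp(w,w')$ for each $\mathcal I$.

Draw offsets $v_1,\dots,v_Q$ independently from $\nu$. Say that $q\in[Q]$ *witnesses* $(w,w')$ if $x(w')+v_q\in\mathcal V_w$. Since $p(1-p)^Q\le1/Q$, the probability that (8) holds for some $(i,j,\mathcal I)$ while $(W_i,W_j)$ has no witness is at most $k^32^k/Q$. Take $Q=\lceil k^32^k/\delta\rceil$, and fix offsets for which this probability is at most $\delta$.

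*Step 2: find $L$ mutually compatible subcodes.* Apply Lemma 6 with parameters $\delta/Q$ and $\eta$. For each message $w$, define

$$\mathcal T(w)=\big\{(b,q):\ b\ge1,\ q\text{ witnesses }(w,w')\text{ for at least }(\delta/Q)|\mathcal S_b|\text{ messages }w'\in\mathcal S_b\big\}.$$

The *type* of a $\delta$-good message $w\in\mathcal S_a$, $a\ge1$, is the pair $(a,\mathcal T(w))$. There are at most $J2^{JQ}$ types. Call a type *heavy* if it contains at least $\delta M/(J2^{JQ})$ messages.

For types $s=(a,\mathcal T)$ and $t=(b,\mathcal T')$, write $s\to t$ if $(b,q)\in\mathcal T$ for some $q$. Call $s$ and $t$ adjacent if $s\to t$ or $t\to s$. Loops are allowed.

Remove the following events from the event of success.

- Some message is not good, lies in $\mathcal S_0$, or has a type that is not heavy. This removes probability at most $3k\delta$.
- The exceptional event of Step 1 occurs. This removes at most $\delta$.
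- For some $i\ne j$, a witness $q$ of $(W_i,W_j)$ has $W_j\in\mathcal S_b$ with $b\ge1$ and $(b,q)\notin\mathcal T(W_i)$. This removes at most $k^2\delta$.

The total is at most $3k^2\delta$. On what remains, the users have pairwise adjacent heavy types. By (7) and Lemma 7, the graph of heavy types has a loop or a clique of size $L$. In either case there are heavy types $t_1,\dots,t_L$, not necessarily distinct, such that $t_i\to t_j$ or $t_j\to t_i$ whenever $i\ne j$.

*Step 3: estimate the $L$ subcodes from one sum.* The relation $\to$ may contain cycles, so successive decoding cannot be used here. We compare two posterior samples instead.

Redefine $W_i$, for $i\in[L]$, to be uniform on the messages of type $t_i$, and put $X_i=x(W_i)$. Let $U_i$ be the surrogate of the set $\mathcal S_b$ that contains this type, and let $G\sim\mathcal N(0,I_n)$. Take all the $W_i$, all the $U_i$, and $G$ independent. With $\gamma=1/(4L)$, define

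$$\Theta=\Big(\sum_{i=1}^LX_i+G,\ X_1-\gamma U_1,\ \dots,\ X_L-\gamma U_L\Big).$$

Let $(W_i',U_i')_{i\in[L]}$ and $G'$ form a conditionally independent copy of these variables given $\Theta$. Put $u_i=x(W_i')-X_i$. Both copies produce the same $\Theta$, so

$$u_j=\gamma(U_j'-U_j),\qquad\sum_iu_i=G-G'.\tag{9}$$

Suppose that $i\neq j$ and $t_i\to t_j$. By convexity, there is one offset $v$ with the following property. For every $w$ of type $t_i$, the set $\mathcal V_w-v$ contains the convex hull of at least a fraction $\delta/Q$ of the part that contains $t_j$.

Let $\xi=\mathrm{dist}(U_j+v,\mathcal V_{W_i})$, and define $\xi'$ in the same way for the copy. Since $U_j$ is independent of $W_i$, Lemma 6(a) gives $\mathsf E\xi^2=\mathsf E\xi'^2\le\eta n$. By (2),

$$\langle u_i,U_j+v\rangle\le\tfrac12\|u_i\|^2+\xi\|u_i\|,\qquad\langle-u_i,U_j'+v\rangle\le\tfrac12\|u_i\|^2+\xi'\|u_i\|.$$

When these inequalities are added, the offset cancels. Using (9) and $\|u_i\|\le2\sqrt{nP}$, we obtain

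$$\mathsf E\langle u_i,u_j\rangle\ge-\gamma\,\mathsf E\|u_i\|^2-4\gamma n\sqrt{\eta P}.$$

Every unordered pair satisfies this bound in at least one direction. Since $2\gamma(L-1)\le\frac12$, expanding the square gives

$$\mathsf E\Big\|\sum_iu_i\Big\|^2\ge\frac12\sum_i\mathsf E\|u_i\|^2-Ln\sqrt{\eta P}.$$

By (9), the left side equals $2\,\mathrm{mmse}(G|\Theta)\le2n$. Also, $\mathsf E\|u_i\|^2=2\,\mathrm{mmse}(X_i|\Theta)$. Lemma 5 now yields

$$H(W_1,\dots,W_L|\Theta)\le n+\tfrac12Ln\sqrt{\eta P}+O(\sqrt n).\tag{10}$$

*Step 4: bound the rate.* The components of $\Theta$ are conditionally independent given the messages. The Gaussian maximum entropy bound and Lemma 6(b) give

$$I(W_1,\dots,W_L;\Theta)\le n\mathrm C(LP)+Ln\big(\log(16L)+\eta\big).\tag{11}$$

The types are heavy, so $H(W_1,\dots,W_L)=L\log M-O(1)$. Add (10) and (11), divide by $Ln$, and let $n\to\infty$ and then $\eta\to0$. This gives

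$$R\le\frac1L\mathrm C(LP)+\log(16L)+\frac1L .$$

Since $L\ge2$ and $16\sqrt e<27$, Theorem 1 follows. ∎

## V. Proof for Vanishing Error Probability (Theorem 3)

The lower bound is the first-order term of [1, Theorem 5]. To obtain it under our weaker moment assumption, run the argument of Section IV-B with a single slot. Every residual has energy at most $n(1+kP)+o(n)$, so any $\rho^2<P/(1+kP)$ works. This gives $R_{\rm TIN}$. The last sentence of the theorem is verified in the Appendix.

For the upper bounds, let $0<R<\lim_{\varepsilon\downarrow0}R^*(k,P,\varepsilon)$. A diagonal choice gives deterministic codes, along a sequence of blocklengths, with $\log M\ge nR$ and $\mathrm P_{\rm e}\to0$ under Gaussian noise. We work with this sequence.

### A. Lemmas

For a codeword $x$, define

$$g(x,v)=\max_w\Big\{\langle x(w)-x,v\rangle-\tfrac12\|x(w)-x\|^2\Big\}=\tfrac12\|v\|^2-\tfrac12\min_w\|x+v-x(w)\|^2 .$$

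This function is nonnegative and convex in $v$. Success guarantees only that *one* user is nearest to $Y$. The next lemma finds a subcode on which every user is almost nearest.

**Lemma 8.** There are sets $\mathcal A=\mathcal A_n$ of $\frac12$-good messages with $\log|\mathcal A|\ge nR-o(n)$ such that, for independent messages uniform on $\mathcal A$,

$$\mathsf E\,g(X_1,X_2+\dots+X_k+Z)=o(n).\tag{12}$$

*Proof.* Fix an integer $J\ge2$. For large $n$, at least half of the messages are $\frac12$-good. Among them is a set $\mathcal B$ with $|\mathcal B|\ge M/(2J)$ on which $\|x(w)\|^2$ varies by at most $nP/J$.

Let $\sigma(\mathcal A)$ be the trace of the covariance of the codeword of a uniform message in $\mathcal A$. Choose a nonempty $\mathcal A\subseteq\mathcal B$ that minimizes

$$\sigma(\mathcal A)-\frac{nP}{J^2}\log|\mathcal A| .$$

Comparison with $\mathcal B$ gives $|\mathcal A|\ge e^{-J^2}|\mathcal B|$.

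Given a unit vector $e$, split $\mathcal A$ according to the value of $\langle e,x(w)\rangle$, using $J$ intervals of length $2\sqrt{nP}/J$. By minimality, a part of relative size $p$ has $\sigma$ at least $\sigma(\mathcal A)-nPJ^{-2}\log(1/p)$. By the law of total variance, the total variance of the means of the parts is at most $nPJ^{-2}\log J$. Within each part, the variance along $e$ is at most $nP/J^2$. Hence

$$\mathrm{Var}\langle e,X_1\rangle\le nP(1+\log J)/J^2\le nP/J .$$

For distinct $1,j,l$, it follows that $\mathsf E|\langle X_j-X_1,X_l\rangle|\le nP\sqrt{2/J}$.

On success, the codeword nearest to $Y$ is some $X_j$. If $j=1$, the value of $g$ in (12) is zero. Otherwise it equals

$$\tfrac12\big(\|X_j\|^2-\|X_1\|^2\big)+\Big\langle X_j-X_1,\sum_{l\ne1,j}X_l+Z\Big\rangle .$$

Summing absolute values over $j$, we see that success contributes at most $k^2nP\sqrt{2/J}+O(\sqrt n)$ to (12).

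For messages uniform on $\mathcal A$, the failure probability is at most $(2Je^{J^2})^k\mathrm P_{\rm e}\to0$. Since $g(x,v)\le\frac12\|v\|^2$, the Cauchy–Schwarz inequality shows that failure contributes $o(n)$. Finally, let $J$ tend to infinity sufficiently slowly with $n$. ∎

For the rest of this section, $X=x(W)$ and $X_j=x(W_j)$, $j\ge1$, are independent with messages uniform on $\mathcal A$. We put $\bar x=\mathsf EX$.

**Lemma 9.** Fix $\lambda\in(0,1)$, $b\in[0,1]$, and $a_1,\dots,a_m\in[0,1]$ with $\sum_ja_j\le k-1$. Then

$$H\Big(W\,\Big|\,X+\lambda\Big(\sum_ja_jX_j+bZ\Big)\Big)=o(n).$$

*Proof.* Put $N=(k-1)\bar x+\sum_ja_j(X_j-\bar x)+bZ$.

Suppose first that all coefficients are $0$ or $1$. Then $N$ is a conditional expectation of the sum of $k-1$ independent codewords and $Z$, all independent of $X$. Jensen's inequality and (12) give $\mathsf Eg(X,N)=o(n)$. Every admissible coefficient vector is a convex combination of admissible vectors with entries $0$ or $1$. So $\mathsf Eg(X,N)=o(n)$ in general.

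The observation determines $X+\lambda N$. Let $X+u$ be the codeword nearest to this point. Then

$$\tfrac12\|u\|^2\le\lambda\langle u,N\rangle\le\lambda\big(g(X,N)+\tfrac12\|u\|^2\big).$$

Hence $\mathsf E\|u\|^2=o(n)$, and Lemma 5 applies. ∎

### B. Proof of (3)

Fix $\lambda\in(0,1)$ and put $\theta=\lambda(k-1)/k$. Define $T_0=0$ and $T_m=X_m+\theta T_{m-1}$. The coefficients $a_j=\theta^j/\lambda$ are at most $((k-1)/k)^j$, so their sum is at most $k-1$. Lemma 9 gives $H(W_m|T_m+\lambda Z)=o(n)$, and therefore

$$h(T_m+\lambda Z)\ge nR-o(n)+h(\theta T_{m-1}+\lambda Z).$$

Let $E_m=(2\pi e)^{-1}\exp\big(\frac2nh(T_m+\lambda Z)\big)$. In distribution, $\theta T_{m-1}+\lambda Z$ is the sum of $\theta(T_{m-1}+\lambda Z)$ and independent Gaussian noise of variance $\lambda^2(1-\theta^2)$. The entropy power inequality [19] gives

$$E_m\ge e^{2R-o(1)}\big(\theta^2E_{m-1}+\lambda^2(1-\theta^2)\big).$$

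Moreover, $\lambda^2\le E_m\le\bar E$, where $\bar E=\lambda^2+P/(1-\theta^2)$. Thus

$$\frac{E_m}{E_{m-1}}\ge e^{2R-o(1)}\Big(\theta^2+\frac{\lambda^2(1-\theta^2)}{\bar E}\Big)=e^{2R-o(1)}\,\frac{\bar E-P}{\bar E}.$$

The product of the first $m$ ratios is at most $\bar E/\lambda^2$. Letting $n\to\infty$ and then $m\to\infty$ gives $e^{2R}\le\bar E/(\bar E-P)$. As $\lambda\to1$, we have $\bar E-P\to1+\kappa_kP$. This proves (3). ∎

### C. Proof of (4)

*Step 1: a code that tolerates itself has a noise margin.* For $t\in(0,1]$, let $m(t)=\frac1n\mathrm{mmse}(X|\sqrt tX+Z)$. We claim that, for $t<1$,

$$\limsup_{n\to\infty}m(t)\le\frac1t\sqrt{\frac{1-t}{k-1}}.\tag{13}$$

Let $G$ be standard Gaussian and independent of $X$. Draw $X'$ from the posterior of $X$ given $\sqrt tX+G$, and put $u=X'-X$. By the orthogonality principle,

$$\mathsf E\|u\|^2=2n\,m(t),\qquad\mathsf E\langle u,G\rangle=\sqrt t\,n\,m(t).$$

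The function $f(G)=\mathsf E[u|G]=\mathsf E[X'|G]-\bar x$ has mean zero. Write its Hermite expansion as $f=\sum_{d\ge1}f_d$. By Cauchy–Schwarz,

$$\mathsf E\|f_1(G)\|^2\ge\frac1n\big(\mathsf E\langle f(G),G\rangle\big)^2=t\,n\,m(t)^2 .$$

Now realize $G$ as

$$G=a\sum_{j=2}^kG_j+\sqrt t\,Z,\qquad a=\sqrt{\frac{1-t}{k-1}},$$

where $G_2,\dots,G_k,Z$ are independent standard Gaussian vectors, independent of $X$. Using fresh randomness, draw each $X_j$ from the conditional law of $X'$ given $G$, evaluated at $G_j$. Then $X,X_2,\dots,X_k,Z$ are independent and have the laws required in (12).

Because all users share one codebook, the same function $f$ appears on both sides of Mehler's formula:

$$\mathsf E\langle u,X_j\rangle=\mathsf E\langle f(G),f(G_j)\rangle=\sum_{d\ge1}a^d\,\mathsf E\|f_d(G)\|^2\ge a\,t\,n\,m(t)^2 .$$

Also, $\mathsf E\langle u,Z\rangle=t\,n\,m(t)$. Since $X'$ is a codeword, the definition of $g$ and (12) give

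$$(k-1)\,a\,t\,m(t)^2+t\,m(t)\le m(t)+o(1).$$

This proves (13).

*Step 2: reduce the power of one user.* The function $m$ is nonincreasing, so (13) implies $m(1)\to0$. By Lemma 5, $I(W;X+Z)\ge nR-o(n)$. The I-MMSE identity [20] states that $\frac{\mathrm d}{\mathrm dt}I(W;\sqrt tX+Z)=\frac n2m(t)$. Since $m\le P$, we may integrate (13) to obtain

$$I(W;\sqrt tX+Z)\ge nR-\frac{n(1-t)^{3/2}}{3t\sqrt{k-1}}-o(n).\tag{14}$$

For $\lambda\in(0,1)$, consider the observation

$$\sum_{i=1}^{k-1}\lambda^{i-1}X_i+\lambda^{k-1}\big(\sqrt tX_k+Z\big).$$

Expand its mutual information with $(W_1,\dots,W_k)$ by the chain rule. By Lemma 9, each of the first $k-1$ terms is at least $nR-o(n)$. The last term is bounded by (14). The total is at most $n\mathrm C\big((k-1+t)P/\lambda^{2k-2}\big)$. Letting $n\to\infty$ and then $\lambda\to1$ gives

$$kR\le\mathrm C((k-1+t)P)+\frac{(1-t)^{3/2}}{3t\sqrt{k-1}}.$$

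Put $\beta=P/(1+kP)$ and choose $1-t=(k-1)\beta^2$, which is less than $1/4$. By concavity, $\mathrm C((k-1+t)P)\le\mathrm C(kP)-(1-t)\beta/2$. Therefore

$$kR\le\mathrm C(kP)-(k-1)\beta^3\Big(\frac12-\frac49\Big).$$

Since $(k-1)/k\ge1/2$, this proves (4). ∎

## VI. Proof for Two Users (Theorem 4)

### A. Proof of (5)

Let $R>0$ be achievable. Since $\varepsilon<1/(L-1)$, there is $\delta>0$ such that, for large $n$,

$$\Pr\{W_1\ne W_2,\ \text{success}\}\ge1-\frac1{L-1}+\delta .$$

*Step 1: find many chains.* Write $x_i=x(w_i)$. Call $(w_1,\dots,w_L)$ a *$z$-chain* if

$$x_i+x_j+z\in\mathcal D_{w_i}\ \text{ for all }i<j,\qquad x_L+z\in\mathcal D_{w_L}.$$

Fix the noise $z$. When a pair of distinct messages is decoded successfully, the first output is the message with the larger value of $\|x(w)+z\|$, with ties going to the smaller index. This rule is a total order. Hence any $L$ distinct messages whose pairs are all decoded successfully can be arranged into a $z$-chain.

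We use the supersaturation argument of Erdős and Simonovits [21]. Draw $m\ge\max\{L,1+2/\delta\}$ independent messages and one noise vector $Z$. Join two draws if their messages are distinct and are decoded successfully under $Z$. If this graph has no $L$-clique, Turán's theorem bounds its edge density by $1-\frac1{L-1}+\frac\delta2$. So it has an $L$-clique with probability at least $\delta/2$. By symmetry, $(W_1,\dots,W_L)$ is a $Z$-chain with probability at least $\delta/(2m^L)$.

Adding the requirement $\|Z\|\le2\sqrt n$ costs $o(1)$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, the random tuple is both a $Z$-chain and a $Z'$-chain, with $\|Z'\|\le2\sqrt n$, with probability at least some $c>0$ independent of $n$. Fix a value $Z=z$ for which the conditional probability is at least $c$.

Let $\mathcal F$ be the resulting set of $(w_1,\dots,w_L,z')$. The Gaussian density is at most $(2\pi)^{-n/2}$. So the measure of $\mathcal F$, counting in the messages and Lebesgue in $z'$, is at least $cM^L(2\pi)^{n/2}$.

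*Step 2: embed the chains in a ball.* On $\mathcal F$, define

$$y_L=x_L+z',\qquad y_i=\tfrac12(x_i+z)+\tfrac12y_{i+1}\quad(i<L).$$

The point $y_{i+1}$ is a convex combination of $x_L+z'$ and the points $x_j+z$ with $i<j<L$. By convexity of the decision region,

$$2y_i-z=x_i+y_{i+1}\in\mathcal D_{w_i}.$$

Thus $y_i$ determines $w_i$ and $y_{i+1}$. Finally, $y_L\in\mathcal D_{w_L}$ determines $w_L$ and $z'$. So the map $(w_1,\dots,w_L,z')\mapsto y_1$ is injective on $\mathcal F$.

This map multiplies volume in $z'$ by $2^{-(L-1)n}$. Its image lies in a ball of radius $\sqrt n(1+\sqrt P)$. Hence

$$cM^L(2\pi)^{n/2}2^{-(L-1)n}\le(2\pi e)^{n/2}(1+\sqrt P)^n .$$

It follows that $LR\le\log(1+\sqrt P)+(L-1)\log2+\frac12$. Since $\frac12<\log2$, this proves (5). ∎

### B. One Bit with Vanishing Error

For every $d\ge2$, there are $2^{d-1}+1$ points in $\mathbb R^d$ of which any three form an acute triangle [12, Theorem 1]. Keep $q=2^{d-1}$ of them, with $d\ge4$, and lift each point $a$ to $(a,\sqrt{r^2-\|a\|^2})/r$. For large $r$, all angles remain acute. We obtain a set $\mathcal X$ of $q$ unit vectors in $\mathbb R^{d+1}$ and a number $\alpha>0$ such that

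$$\langle c-a,c-b\rangle\ge\alpha\quad\text{whenever }a,b,c\in\mathcal X,\ c\notin\{a,b\}.$$

The case $a=b$ is included. For unit vectors,

$$\langle a-c,a+b\rangle=\langle c-a,c-b\rangle,\qquad\langle a-c,a\rangle=\tfrac12\|c-a\|^2 .\tag{15}$$

Both expressions in (15) are nonnegative on $\mathcal X$.

Form each codeword from $N=\lfloor n/(d+1)\rfloor$ independent uniform symbols of $\mathcal X$, scaled by $\sqrt{(d+1)P}$. Fix $\beta\in(0,1)$. A given unsent codeword differs from both sent codewords in fewer than $\beta N$ positions with probability at most $2^N(2/q)^{(1-\beta)N}$. Suppose that

$$0<R<\frac{(1-\beta)(d-2)-1}{d+1}\log2 .\tag{16}$$

Then, with probability tending to one, no unsent codeword has this property, the two sent codewords differ in at least $\beta N$ positions, and $\|Z\|\le2\sqrt n$.

All codewords have the same norm. At the first stage, (15) shows that a sent codeword has a larger correlation with $Y$ than any unsent one, by at least

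$$(1-o(1))\,nP\alpha\beta-4n\sqrt P .$$

At the second stage, the remaining codeword beats every other one by the same margin with $\alpha/2$ in place of $\alpha$. Both margins are positive once $\sqrt P>8/(\alpha\beta)$.

The right side of (16) tends to $\log2$ as $d\to\infty$ and $\beta\to0$. Together with (3), this gives

$$\lim_{P\to\infty}R^*(2,P,0)=\log2 .\tag{17}$$

### C. One Bit on Top of Slotted ALOHA

Assume that $P\ge10^4L^5$, and put $A=\sqrt{P/(52L)}\ge13L^2$. Reserve $L$ coordinates for a signature. Split the rest into $L$ slots of length $s=\lfloor n/L\rfloor-1$. Let $h_{\rm b}$ denote binary entropy. Greedy packing provides two codes:

- $\mathcal B\subseteq\{\pm1\}^s$, with Hamming distance at least $s/L$ and $\log|\mathcal B|\ge s(\log2-h_{\rm b}(1/L))$;
- $\mathcal C\subseteq[-A,A]^s$, with Euclidean distance at least $6L^2\sqrt s$ and $|\mathcal C|\ge(A/(13L^2))^s$.

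Put $a_i=2L(L+1-i)$ and $\sigma_i^2=50A^2n(L+1-i)$. The codebook has $L$ classes of equal size. A codeword of class $i$ has the value $\sigma_i$ in signature coordinate $i$ and zero in the other signature coordinates. In slot $b$, it carries an arbitrary element of

$$a_i\mathcal B\ \text{ if }b<i,\qquad\mathcal C\ \text{ if }b=i,\qquad(A+a_i)\mathcal B\ \text{ if }b>i .$$

All entries in the slots are at most $2A$ in magnitude. The energy is therefore at most $(50L+4)A^2n\le nP$.

With probability tending to one, the noise has norm at most $2\sqrt s$ in each slot, and magnitude at most $n^{1/4}$ in each signature coordinate. Assume this, and suppose that the users lie in classes $i<j$.

At either stage, the slots contribute between $0$ and $49A^2n$ to the squared distance from the residual to any codeword. Up to a common constant and $o(n)$, the signature contributes $-\sigma_l^2$ if class $l$ is present in the residual, and $+\sigma_l^2$ otherwise. So the first stage selects class $i$. If that stage is correct, the second selects class $j$. Within a class, the distance is minimized slot by slot.

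In a binary slot of amplitude $c$, the interference is at most $c-2L$ in each coordinate. Consider a competitor that differs from the sent word in $F\ge s/L$ positions. Half of its excess squared distance is at least

$$2c^2F-2c(c-2L)F-4c\sqrt{Fs}=4c\sqrt F\,(L\sqrt F-\sqrt s)>0 .$$

In the slot that carries $\mathcal C$, interference plus noise has norm at most $(2L^2+2)\sqrt s$. This is less than half the minimum distance. Both stages are therefore correct.

The users share a class with probability $1/L\le\varepsilon$. Hence

$$R^*(2,P,\varepsilon)\ge\frac1L\log\frac{\sqrt P}{100L^{5/2}}+\Big(1-\frac1L\Big)\big(\log2-h_{\rm b}(1/L)\big).\tag{18}$$

The right side is at least $\frac{\log P}{2L}+\log2-c_0\frac{\log L}L$ for an absolute constant $c_0$.

It remains to prove (6). If $P\ge10^4L^5$, use (18). If $1\le P<10^4L^5$, then $\frac{\log P}{2L}\to0$ as $L\to\infty$, and we use $R^*(2,P,\varepsilon)\ge R^*(2,P,0)$ together with (17). In both cases, the lower limit in (6) is at least $\log2$. The matching upper limit follows from (5). ∎

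## VII. Conclusion

We bounded the rate of nearest neighbor SIC over all common codebooks, for a fixed number of users and joint error probability. At a fixed error probability, slotted ALOHA has the optimal pre-log. With vanishing error probability, SIC is strictly inferior to JNN decoding at every power, and codebook design can at most double the spherical guarantee. For two users, the doubling is attained in the high-power limit.

Several questions remain open. Firstly, we have not determined $R^*(k,P,0)$ at finite power. For $k\ge3$, we do not know whether it ever exceeds $R_{\rm TIN}$. Secondly, for $k\ge3$, we do not know whether the term $\log(27L)$ in Theorem 1 can be replaced by an absolute constant, as it can for $k=2$. Finally, our bounds do not cover a number of users that grows with the blocklength. They also do not cover receivers that reweight the slots or decode only part of a codeword before cancelling, as in the slot-based scheme of [22].

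## Appendix: Comparison of the Bounds in Theorem 3

The right side of (3) increases strictly with $P$, and its limit is $\mathrm C(1/\kappa_k)=\log\frac k{k-1}$.

For the factor two, put $s=P/(1+(k-1)P)$ and $s'=P/(1+\kappa_kP)$. Then $s<1/(k-1)$ and

$$\frac1{s'}=\frac1s-\frac{k(k-1)}{2k-1}.$$

The inequality $\mathrm C(s')<2\mathrm C(s)$ means $s'<s(2+s)$, which is equivalent to

$$\frac{k(k-1)}{2k-1}<\frac12\Big(\frac1s+\frac1{2+s}\Big).$$

The right side is strictly decreasing in $s$ and equals the left side at $s=1/(k-1)$. This proves the claim.
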